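Claude

*Autonomous unpublished manuscript*

UDC 519.853

MATHEMATICS

# NOWHERE DIFFERENTIABLE SOLUTIONS OF CONVEX PROBLEMS WITH A PARAMETER IN A BANACH SPACE

This note concerns the maximizer $P(y)$ of a smooth strongly concave function on a Hilbert space, under a constraint that is jointly convex in the unknown and in a parameter $y$ from a Banach space $Y$. The constraint may be nonsmooth, and it satisfies Slater's condition. Sotskov [1] based his necessary conditions for a minimum of $\varphi(y,P(y))$ on the directional derivative of this function, and singled out its existence as the main obstacle. We determine the spaces $Y$ for which every such problem has at least one point of a given regularity:

- a point where $P$ is directionally differentiable, if and only if $Y$ is finite-dimensional;
- a point where $P$ is Lipschitz, if and only if $Y$ has an equivalent norm with smoothness of power type 2;
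- a point where $P$ is Hölder of some order above $1/2$, if and only if $Y$ is superreflexive.

In all the counterexamples, $P(y)$ is the point of a convex set in the plane nearest to the origin.

Kruskal [2] showed that a metric projection can lack a directional derivative at a particular point. Such a projection is Lipschitz, and on a separable Hilbert space it is therefore Gâteaux differentiable on a dense set [3]. Sufficient conditions for differentiability, and the classical estimate of order $1/2$, are treated in [4]. The second-order behaviour of convex functions, and thus of optimal values, was studied by Fabian [5] and by Borwein and Noll [6]. Recently Wang [7] characterized the separable spaces, Hilbert space among them, on which continuous convex functions are densely twice Gâteaux differentiable. Theorem 1 shows that this regularity of values does not pass to solutions.

**Problem (1)–(3).** Let $Y$ be a real Banach space, $X$ a real Hilbert space, and $\varphi,\psi,f$ real functions on $Y\times X$. We seek

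$$\min_y\Phi(y),\qquad \Phi(y)=\varphi(y,P(y)), \tag{1}$$

where

$$P(y)\in\mathfrak M(y)=\{x\mid f(y,x)\le0\}, \tag{2}$$

$$\psi(y,P(y))=\max_{x\in\mathfrak M(y)}\psi(y,x). \tag{3}$$

The following assumptions hold throughout. The function $f$ is continuous and convex, and for every $y$ there is an $x$ with $f(y,x)<0$. The derivative of $\psi$ is Lipschitz, and $\psi(y,x)+\kappa|x|^2$ is concave in $x$ for a fixed $\kappa>0$. Thus $P(y)$ exists and is unique.

We call the problem *planar* if $X=\mathbb R^2$, $\psi=-|x|^2$, $\varphi=x_2$, and $f$ is Lipschitz on bounded sets. Its data $f,\psi$ then satisfy all the hypotheses of Theorem 1 of [1].

A map $P$ *has order $a$ at $y$* if $|P(y+h)-P(y)|=O(\|h\|^a)$ as $h\to0$. For $1<p\le2$, the space $Y$ is *$p$-smoothable* if, in an equivalent norm,

$$\|y+h\|^p+\|y-h\|^p\le2\|y\|^p+C\|h\|^p .$$

By Pisier's theorem [8], every superreflexive space is $p$-smoothable for some $p$.

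The positive statements follow by known methods; compare [5].

**Assertion 1.** *The map $P$ has order $1/2$ at every point. If $Y$ is $p$-smoothable, it has order $p/2$ on a dense set. If $\dim Y<\infty$, it is Fréchet differentiable almost everywhere.*

*Proof.* Put $W(y)=-\psi(y,P(y))$. Fix $y$, let $x=P(y)$, and choose $\hat x$ and $r>0$ with $\hat x\in\mathfrak M(y+h)$ for $\|h\|\le r$. The convex function

$$h\mapsto\inf\{-\psi'_x(y,x)(x'-x)\mid x'\in\mathfrak M(y+h)\}$$

vanishes at $0$ and is bounded above near $0$, so it has a subgradient there. Strong concavity and the Lipschitz condition on $\psi'$ now give $\zeta_y\in Y^*$ such that

$$W(y+h)\ge W(y)+\zeta_y(h)+\tfrac\kappa2|P(y+h)-P(y)|^2-C\|h\|^2, \tag{4}$$

with $C$ independent of $y$ and $h$. Also $x+(\|h\|/r)(\hat x-x)\in\mathfrak M(y+h)$ for $\|h\|\le r$, whence $W(y+h)\le W(y)+O(\|h\|)$. So $W$ is continuous and $P$ has order $1/2$.

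Adding (4) for $h$ and $-h$ shows that $P$ has order $p/2$ wherever

$$W(y+h)+W(y-h)-2W(y)\le O(\|h\|^p). \tag{5}$$

By the Borwein–Preiss principle [9], every ball contains a local maximum point of a function $W-\sum c_k\|\cdot-y_k\|^p$, where $c_k\ge0$, $\sum c_k<\infty$ and $(y_k)$ is bounded. In a $p$-smooth norm, (5) holds at such a point.

If $\dim Y<\infty$, then $W$ is semiconvex by (4), and Alexandrov's theorem gives (5) with $p=2$ almost everywhere. It remains to apply Stepanov's theorem, which is valid for Hilbert-valued maps [10]. ∎

**Theorem 1.** *For every infinite-dimensional Banach space $Y$ there is a planar problem such that, at every $y\in Y$, the directions $h$ for which*

$$\frac{\partial\Phi(y)}{\partial h}=\lim_{t\to+0}\frac{\Phi(y+th)-\Phi(y)}t$$

*exists and is finite form a set of the first category. If $Y$ is separable, this remains true when infinite limits are admitted.*

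The proof uses two lemmas. We say that a function $\vartheta$ is *dominated* by a convex function $V$, bounded on bounded sets, if for every $y$ there is $\zeta_y\in Y^*$ with

$$V(y')-V(y)-\zeta_y(y'-y)\ge|\vartheta(y')-\vartheta(y)|^2\qquad\text{for all }y'. \tag{6}$$

Such a $\vartheta$ is continuous. Suppose uniformly bounded functions $\vartheta_n$ are dominated by $V_n$, and let $c_n\ge0$, $\sum c_n\le1$. If $\sum c_n\sup_B|V_n|<\infty$ for every ball $B$, then $\sum c_n\vartheta_n$ is dominated by $\sum c_nV_n$, by the Cauchy–Schwarz inequality.

**Lemma 1.** *If $|\vartheta|\le1/2$ and $\vartheta$ is dominated by $V$, then $P=e^V(\cos\vartheta,\sin\vartheta)$ is the solution map of a planar problem.*

*Proof.* Put $n=(\cos\vartheta,\sin\vartheta)$ and

$$f(y,x)=\sup_{\alpha\in Y}\left\{e^{V(\alpha)}\bigl(1+\zeta_\alpha(y-\alpha)\bigr)-\langle n(\alpha),x\rangle\right\}.$$

Let $\Delta=\vartheta(y)-\vartheta(\alpha)$. Since $|\Delta|\le1$, inequality (6) gives

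$$e^{V(\alpha)}\bigl(1+\zeta_\alpha(y-\alpha)\bigr)\le e^{V(y)-\Delta^2}\le e^{V(y)}\cos\Delta=\langle n(\alpha),e^{V(y)}n(y)\rangle .$$

Hence $e^{V(y)}n(y)\in\mathfrak M(y)$. The term $\alpha=y$ shows that $\langle n(y),x\rangle\ge e^{V(y)}$ on $\mathfrak M(y)$, so this is the point of least norm. The function $f$ is convex and $|f(y,x)-e^{V(y)}|\le|x|$, so it is Lipschitz on bounded sets. Finally, $f(y,x)<0$ for $x=(2e^{V(y)},0)$. ∎

Here $\Phi=e^V\sin\vartheta$. The factor $e^V$ is positive, locally Lipschitz and directionally differentiable, and $\cos\vartheta>0$. Thus $\Phi$ has a finite or an infinite directional derivative exactly when $\vartheta$ does. The two functions also have the same orders $a\le1$ at each point. It is therefore enough to construct $\vartheta$.

The next lemma gives two uniformly small functions. One has slope nearly 1 on a set $Z$. The other is dominated with a fixed bound, yet is very steep outside $Z$. For earlier infinite-dimensional examples in which slightly tilted directions produce nonsmoothness, see [11]. We write $z=(z_0,\dots,z_N)$ for points of Euclidean $\mathbb R^{N+1}$, $e_0=(1,0,\dots,0)$, and $D(t)=\operatorname{dist}(t,\mathbb Z)$.

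**Lemma 2.** *Let $M\ge10$ and $0<\varepsilon<1/2$. There are $N$, $\rho\in(0,\varepsilon)$, a set $Z\subset\mathbb R^{N+1}$, and smooth functions $g,\beta,R$ with bounded derivatives of all orders, such that:*

*a) $|g|\le\varepsilon$, $|\nabla g-\beta e_0|\le\varepsilon$, $0\le\beta\le1$, and $\beta=1$ on $Z$;*

*b) $|R|\le\varepsilon$, $|\partial R/\partial z_0|\le1$, and $R$ is dominated by a function $V$ with $0\le V\le100(1+|z|^2)$;*

*c) if $z\notin Z$ and $|z'-z|\le M\rho$, then $|R(z'+w)-R(z')|\ge M\rho/2$ for some $w$ with $w_0=0$ and $|w|\le5\rho$.*

*Proof.* Let $\lambda=M^{-2}$. Choose smooth 1-periodic functions $\sigma$ and $\eta$ such that $\sigma'=1$ where $D\ge\lambda$, while $0\le\eta\le1$, $\eta=0$ where $D\le\lambda$, and $\eta=1$ where $D\ge2\lambda$. We shall choose $N\ge M^2$ and then periods $s_k>0$ with $s_1\le\varepsilon$ and $s_{k+1}\le s_k/2$. Put

$$\delta=N^{-1/2},\qquad \tilde z_k=z_k+\delta z_0,$$

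$$Z=\{z\mid D(z_k/s_k)\ge2\lambda,\ D(\tilde z_k/s_k)\ge2\lambda,\ k=1,\dots,N\}.$$

a) Define

$$v_k=\frac{s_k}\delta\bigl[\sigma(\tilde z_k/s_k)-\sigma(z_k/s_k)\bigr],\qquad \eta_k=\eta(z_k/s_k)\,\eta(\tilde z_k/s_k),\qquad \chi_k=\prod_{j<k}\eta_j,$$

$$g=\frac1N\sum_k\chi_kv_k,\qquad\beta=\frac1N\sum_k\chi_k .$$

Clearly $0\le\beta\le1$, and $\beta=1$ on $Z$. Where $\eta_k\ne0$ we have $\nabla v_k=e_0$. Everywhere $|\nabla v_k-e_0|\le C_M\sqrt N$, with $C_M$ depending only on $M$. At a given point, at most one $k$ has both $\chi_k\ne0$ and $\eta_k=0$. Therefore

$$|\nabla g-\beta e_0|\le C_MN^{-1/2}+\max_k|v_k|\,|\nabla\chi_k| .$$

Fix $N$ so that the first term is at most $\varepsilon/2$. The function $\chi_k$ involves only the earlier periods. So the $s_k$ can be chosen in turn to make $|v_k|(1+|\nabla\chi_k|)\le\varepsilon/2$ everywhere.

b) Let $\tau=\max(3\lambda-D,0)$, and put

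$$m_k(z)=s_k\max\{\tau(z_k/s_k),\tau(\tilde z_k/s_k)\},\qquad m=\max_km_k .$$

Define $\omega$ by $\omega(0)=\omega'(0)=0$, with $\omega''=2M^2$ on $\{\tau>0\}$ and $\omega''=0$ elsewhere. The integral of $\omega''$ over a period is 12, so $0\le\omega(t)\le6t^2+12|t|\le12t^2+6$.

The part of $\{\tau>0\}$ lying between $t$ and $t'$ has measure at least $|\tau(t')-\tau(t)|$. The integral form of Taylor's remainder therefore gives

$$\omega(t')-\omega(t)-\omega'(t)(t'-t)\ge M^2|\tau(t')-\tau(t)|^2 .$$

It follows that $Mm$ is dominated by the $C^1$ function

$$\sum_ks_k^2\bigl[\omega(z_k/s_k)+\omega(\tilde z_k/s_k)\bigr]\le36|z|^2+12 .$$

Put $\rho=\lambda s_N/(3M)$. Let $R$ and $V$ be the convolutions of $Mm$ and of this function with a smooth probability density supported in $|z|\le\rho/8$. Jensen's inequality preserves (6). Moreover, $|R|\le3M\lambda s_1\le\varepsilon$ and $|\partial R/\partial z_0|\le M\delta\le1$.

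c) The function $m$ is 2-Lipschitz, so $|R-Mm|\le M\rho/4$. It suffices to change $m(z')$ by at least $\rho$ by shifting one coordinate $z'_k$, $k\ge1$, by at most $5\rho$. Such a shift affects only $m_k$.

Since $m(z)>\lambda s_N$, we have $m(z')>0$. The heights $H_k=\max m_k=3\lambda s_k$ differ from zero and from one another by at least $9M\rho$. Choose $j$ with $m(z')=m_j(z')$. There are three cases.

If $m(z')\le H_j-\rho$, a shift of $z'_j$ by $\rho$ towards the peak raises $m$ by $\rho$.

Suppose $m(z')>H_j-\rho$, and $m_i(z')>m(z')-\rho$ for some $i\ne j$. Then $H_i>H_j-2\rho$, and hence $H_i>H_j+2\rho$. A shift of $z'_i$ by $2\rho$ towards the peak raises $m$ by at least $\rho$.

Finally, suppose $m(z')>H_j-\rho$, and $m_i(z')\le m(z')-\rho$ for all $i\ne j$. The shifts of $z'_j$ in $[-5\rho,5\rho]$ that give $m_j>H_j-2\rho$ have measure at most $8\rho$. Any other shift in this interval lowers $m$ by at least $\rho$. ∎

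*Proof of Theorem 1.* We add such blocks at rapidly decreasing scales and alternate the slope in one direction. The alternation is a standard device for constructing nondifferentiable Lipschitz functions; see [12].

Fix $e\in Y$ and $\ell\in Y^*$ with $\|e\|=\|\ell\|=\ell(e)=1$. Fix a sequence $y_1=e,y_2,\dots$, dense in $Y$ if $Y$ is separable. At stage $n$, apply Lemma 2 with numbers $M_n,\varepsilon_n$ specified below, obtaining $N_n,\rho_n,Z_n$.

By Dvoretzky's theorem [3], there are $b_1,\dots,b_{N_n}\in Y^*$ that vanish at $y_1,\dots,y_n$ and satisfy $|c|/2\le\|\sum c_kb_k\|\le|c|$ for all $c\in\mathbb R^{N_n}$. The operator $T_n=(\ell,b_1,\dots,b_{N_n})$ has norm at most $\sqrt2$. Every $w$ with $w_0=0$ equals $T_nv$ for some $v$ with $\|v\|\le6|w|$. Indeed, duality gives a preimage under $(b_k)$ of norm at most $3|w|$, and we subtract a multiple of $e$.

Let $g_n,\beta_n,R_n$ be the functions of the lemma composed with $T_n$. Starting from $G_0=\alpha_0=0$, put

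$$G_n=G_{n-1}+\bigl((-1)^n-\alpha_{n-1}\bigr)g_n,\qquad \alpha_n=(1-\beta_n)\alpha_{n-1}+(-1)^n\beta_n,$$

$$\vartheta_n=\tfrac12G_n+\sum_{j\le n}2^{-j-1}R_j .$$

Then $|\alpha_n|\le1$, and

$$G_n'=\alpha_n\ell+\sum_{j\le n}r_j,\qquad r_n=\bigl((-1)^n-\alpha_{n-1}\bigr)(g_n'-\beta_n\ell)-g_n\alpha_{n-1}'. \tag{7}$$

The choices at stage $n$ are made in the following order.

1. Let $\Lambda_n$ be 2 plus the Lipschitz constant of $\sum_{j<n}2^{-j-1}R_j$. Put $M_n=2^{n+2}(n+30\Lambda_n+1)$.

2. Take $\varepsilon_n\le8^{-n}$, with $\varepsilon_n\le2^{-n}\min(\rho_j,t_j)$ for all $j<n$, and so small that
$$|r_n(y)h|\le2^{-n}\Bigl(\sum_{j\le n}2^{-j}|T_jh|^2\Bigr)^{1/2}\qquad\text{for all }y,h .$$
This is possible because $|r_n(y)h|\le2\varepsilon_n|T_nh|+\varepsilon_nC_n\sum_{j<n}|T_jh|$, where $C_n$ depends only on the earlier stages.

3. Once $\vartheta_n$ is defined, use the Lipschitz continuity of $\vartheta_n'$ to choose $t_n\in(0,1/n)$ with
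$$|\vartheta_n(y+t_nh)-\vartheta_n(y)-t_n\vartheta_n'(y)h|\le t_n\|h\|^2/n\qquad\text{for all }y,h .$$

Since $|G_n-G_{n-1}|$ and $|\vartheta_n-\vartheta_{n-1}|$ are at most $2\varepsilon_n$, the uniform limits $G$ and $\vartheta$ exist, and $|\vartheta|<1/2$. The quadratic form $Q(h)=\sum2^{-j}|T_jh|^2$ satisfies $\ell(h)^2\le Q(h)\le2\|h\|^2$. By (7),

$$|G(y+h)-G(y)|^2\le4Q(h).$$

Thus $G$ is dominated by $4Q$. By b), the function $\vartheta=\frac12G+\sum2^{-j-1}R_j$ is dominated as well, and Lemma 1 applies.

Fix $y$. Put $q_t(h)=(\vartheta(y+th)-\vartheta(y))/t$ and $L_n=\vartheta_n'(y)\in Y^*$. Choices 2 and 3 give

$$q_{t_n}(h)-L_n(h)\to0\qquad\text{for every }h. \tag{8}$$

Suppose that $q_t(h)$ has a finite limit for all $h$ in a set of the second category.

*First case: $T_ny\in Z_n$ for all large $n$.* By (8) and the Banach–Steinhaus theorem, $L_n(h)$ converges for every $h$. But for large $n$,

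$$L_n(e)=\tfrac12(-1)^n+\sum_{j\le n}\bigl(\tfrac12r_j(y)e+2^{-j-1}R_j'(y)e\bigr).$$

The series converges, since $T_je=e_0$ and so $|R_j'(y)e|\le1$. This is a contradiction.

*Second case: $T_ny\notin Z_n$ for infinitely many $n$.* For some integer $K$, the closed set

$$\{h\mid |q_t(h)|\le K\text{ for }0<t\le1/K\}$$

contains a ball $\|h-h_0\|\le r$. Take a large $n$ with $T_ny\notin Z_n$, and put $t=30\rho_n/r$ and $y'=y+th_0$. Then $t\le1/K$ and $|T_ny'-T_ny|\le M_n\rho_n$. By c), there is $v$ with $\|v\|\le30\rho_n=tr$ such that

$$|\vartheta(y'+v)-\vartheta(y')|\ge(2^{-n-2}M_n-30\Lambda_n-1)\rho_n=n\rho_n .$$

Here $30\Lambda_n$ accounts for $G/2$ and the earlier $R_j$, and $1$ accounts for the later $R_j$. The left side equals $t|q_t(h_0+v/t)-q_t(h_0)|\le60K\rho_n/r$, which is impossible for large $n$.

It remains to treat infinite limits when $Y$ is separable. For each $j$ the sequence $L_n(y_j)$ is bounded, because $T_ny_j=\ell(y_j)e_0$ for $n\ge j$. Suppose $q_t(h)\to+\infty$ on a set of the second category. By (8), $L_n(h)\to+\infty$ there. Hence some closed set $\{h\mid\inf_nL_n(h)\ge-K\}$ contains a ball $\|h-y_j\|\le r$. Then $r\|L_n\|\le K+L_n(y_j)$, so the $L_n$ are bounded, a contradiction. The limit $-\infty$ is excluded in the same way. ∎

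**Remark 1.** Two variables are needed. If $X=\mathbb R$ and $\psi=-x^2$, then

$$P(y)=\max(\inf\mathfrak M(y),0)+\min(\sup\mathfrak M(y),0).$$

This is the sum of a continuous convex and a continuous concave function, so it is directionally differentiable everywhere.

**Remark 2.** In Theorem 1, the restriction of $P$ to any finite-dimensional affine subspace is differentiable almost everywhere, by Assertion 1. For $Y=\ell^2$, the map $P$ is Lipschitz at a dense set of points, and the convex value $|P|^2$ is densely twice Gâteaux differentiable by [7]. Nevertheless, the differentiability hypothesis of Assertion 1 of [1] fails at every point. It still fails after any $C^1$ function of $y$ is added to $\varphi$.

**Theorem 2.** *Let $Y$ be a Banach space.*

*a) If $Y$ is not 2-smoothable, there is a planar problem in which $\Phi$ has order 1 at no point.*

*b) If $Y$ is not superreflexive, there is a planar problem in which $\Phi$ has no order greater than $1/2$ at any point.*

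The *margin* of a finite family of at least two functions is its largest value minus its second largest, counted with multiplicity.

**Lemma 3.** *Let $u$ be the margin of 1-Lipschitz convex functions $F_\nu$ with $|F_\nu(0)|\le b$. For $0<\mu\le1$, the function $U_\mu=\min(u,\mu)/\sqrt\mu$ is dominated by a function $V_\mu$ with $|V_\mu(y)|\le1+8(b+\|y\|)$.*

*Proof.* The functions

$$A=2\max_\nu F_\nu,\qquad B=\max\Bigl\{A-\mu,\ \max_{\nu\ne\nu'}(F_\nu+F_{\nu'})\Bigr\}$$

are convex, and $v=A-B=\min(u,\mu)$. Put $V_\mu=v^2/\mu+2(A+B)$. Its increment from $y$ to $y'$ equals $|U_\mu(y')-U_\mu(y)|^2$ plus the increment of the continuous convex function

$$2\bigl(1+v(y)/\mu\bigr)A+2\bigl(1-v(y)/\mu\bigr)B .$$

This proves (6), and with it the convexity of $V_\mu$. The bound follows from $|A|,|B|\le2(b+\|y\|)$. ∎

*Proof of Theorem 2.* Call an exponent $a\in(1/2,1]$ *obstructed* if for all $K,M\ge1$ and $\varepsilon>0$ there exist:

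- a Lipschitz function $R$ with $|R|\le\varepsilon$, dominated by some $V$ with $|V(y)|\le C(K+\|y\|)$, where $C$ is an absolute constant;
- a finite set $S$ of vectors $h$ with $0<\|h\|\le\varepsilon$, such that

$$\max_{h\in S}\frac{|R(y+h)-R(y)|}{\|h\|^a}>M\qquad\text{for }\|y\|\le K. \tag{9}$$

Suppose $a_1\ge a_2\ge\dots$ are obstructed. Choose $R_n,S_n$ successively for the exponent $a_n$, with $K=n$ and $M=2^n(n+\Lambda_n+1)$. Here $\Lambda_n$ is the Lipschitz constant of $\sum_{j<n}2^{-j}R_j$. Take $\varepsilon\le2^{-n}$, and also $\varepsilon\le\|h\|/2$ for all $h$ in the earlier sets $S_j$.

Then $\vartheta=\sum2^{-n}R_n$ satisfies the hypotheses of Lemma 1. For every $y$ and every $n\ge\|y\|$, some $h\in S_n$ gives

$$|\vartheta(y+h)-\vartheta(y)|\ge(n+\Lambda_n+1)\|h\|^{a_n}-\Lambda_n\|h\|-\|h\|\ge n\|h\|^{a_n}.$$

Thus $\Phi$ has none of the orders $a_n$ at any point. We must show that $1$ is obstructed in case a), and that every $a\in(1/2,1]$ is obstructed in case b).

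Each $R$ below depends on finitely many functionals. We work in the quotient of $Y$ by their common kernel. Lifting vectors back to $Y$ at most doubles their norms, which is harmless because $M$ and $\varepsilon$ are arbitrary. The ball $\|y\|\le K$ is now compact, so in (9) it suffices to find one $h$ for each $y$.

a) Consider finite binary trees of functionals $\xi_\nu$ with $\|\xi_\nu\|\le1$. Each inner node $\nu$ has two successors $\nu\pm$, with $\xi_{\nu\pm}=\xi_\nu\pm d_\nu$ and $d_\nu\ne0$. Put $Q_\nu=0$ at the leaves, and

$$Q_\nu=\|d_\nu\|^2+\tfrac12(Q_{\nu+}+Q_{\nu-})$$

at the inner nodes.

The values of $Q$ at the roots of such trees are unbounded, by the following version of Pisier's argument [8]. Suppose they are bounded, and let $b(\xi)$ be their supremum over trees with root $\xi$. Then $b(\xi)\ge\|d\|^2+\frac12\bigl(b(\xi+d)+b(\xi-d)\bigr)$ whenever $\|\xi\pm d\|\le1$. The convex function $J(y)=\sup_{\|\xi\|\le1}(\xi(y)+b(\xi))$ on $Y$ satisfies $J(y)\ge\|y\|$ and

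$$J(y+h)+J(y-h)-2J(y)\le\sup_d\bigl(2d(h)-2\|d\|^2\bigr)\le\|h\|^2/2 .$$

Hence $J'$ is Lipschitz, and $Y$ has a bump function with Lipschitz derivative. Such a space is 2-smoothable ([13], Chapter V, §3), contrary to the hypothesis.

Take a tree whose root has $Q\ge3KM^2$. Passing to a minimal subtree with this property, we may assume $Q_\nu\le3KM^2+1$ for all $\nu$. Put $A_\nu=\xi_\nu+M^{-2}Q_\nu$. At the inner nodes put

$$\gamma_\nu=M^{-2}\|d_\nu\|^2,\qquad t_\nu=\frac{A_{\nu+}-A_{\nu-}}{2\gamma_\nu}.$$

Then $A_{\nu\pm}=A_\nu+\gamma_\nu(\pm t_\nu-1)$, and the gradient of $\sqrt{\gamma_\nu}\,t_\nu$ has norm $M$.

Let $H(t)=t^2/16$ for $|t|\le4$, and $H(t)=|t|/2-1$ otherwise. Define $F_\nu=A_\nu+\gamma_\nu H(t_\nu)$ at the inner nodes and $F_\nu=A_\nu$ at the leaves. These functions are convex, $C^1$, 1-Lipschitz and piecewise quadratic. Their differences have finitely many critical values. We add to them constants of modulus less than $\min\gamma_\nu/10$, chosen so that two of them never have both the same value and the same gradient at a point. We still have $|F_\nu(0)|\le6K$.

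Let $F=\max F_\nu$, let $\nu(y)$ be a maximizing node, and let $u$ be the margin. Three facts will be used.

1. For $\|y\|\le K$, the node $\nu(y)$ is inner. Indeed, $A_\nu(y)\ge2K$ at the root and $A_\nu(y)\le K$ at the leaves.

2. If $\nu=\nu(y)$ is inner, then $|t_\nu(y)|<2$. Indeed, comparison with its successors gives $|t_\nu|-1-H(t_\nu)\le1/5$.

3. There is $c\in(0,1)$ such that each $y$ with $\|y\|\le K$ has a unit vector $h$ satisfying $|(F_\nu-F_{\nu'})'(y)h|\ge c$ for all $\nu\ne\nu'$ with $|F_\nu(y)-F_{\nu'}(y)|\le c$. To see this, choose $h$ that separates the gradients of all pairs tied at $y$. It serves on a neighbourhood of $y$, and the ball is compact.

Take a small $\mu\le c$ and put $s=\mu/4$. Let $\chi$ equal 0 where $u\le s$, equal 1 where $u\ge2s$, and be affine in $u$ in between. For $\nu=\nu(y)$ put

$$w(y)=sD\bigl(\sqrt{\gamma_\nu}\,t_\nu(y)/s\bigr),$$

with $w(y)=0$ if $\nu$ is a leaf. Define $R=U_\mu+\chi w$. The node $\nu(y)$ is locally constant where $u>0$, and $u$ is 2-Lipschitz. So $\chi w$ is $(M+1)$-Lipschitz. Also $|R|\le\sqrt\mu+s\le\varepsilon$ for small $\mu$.

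To check domination, fix $y,y'$ and put

$$E=F(y')-F(y)-F'_{\nu(y)}(y)(y'-y)\ge0 .$$

If $\nu(y')=\nu(y)$, fact 2 gives $|w(y')-w(y)|^2\le16E$. If the nodes differ and $\chi(y')>0$, the same bound holds because $E\ge u(y')>s$. Writing the increment of $\chi w$ as $w(y)(\chi(y')-\chi(y))+\chi(y')(w(y')-w(y))$, we obtain

$$|R(y')-R(y)|\le2|U_\mu(y')-U_\mu(y)|+4\sqrt E .$$

Thus $R$ is dominated by $8V_\mu+32F$, which has the required bound.

Now let $\|y\|\le K$. If $u(y)>\mu$, then $R-w$ is constant near $y$, and $R$ has a one-sided slope of modulus $M$ in some unit direction. If $u(y)\le\mu$, take $h$ from fact 3. When $u(y)=0$, the margin grows along $h$ at a rate of at least $c$. When $u(y)>0$, it decreases along $h$ or $-h$ at a rate of at least $c$. In either case the slope of $R$ has modulus at least $c/\sqrt\mu-M-1$, which exceeds $M$ for small $\mu$. This proves (9) with $a=1$ and with $M/2$ in place of $M$. Since $M$ is arbitrary, 1 is obstructed.

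b) We first prove a criterion. Let $1/2<a\le1$. Suppose that for each $K$ there are finite families of affine functions such that:

- their gradients lie in the unit ball, at mutual distances at least $\rho$;
- their values at $0$ are at most $6K$ in modulus;
- their margin $u$ is at most $\gamma$ for $\|y\|\le K$;

and that

$$\gamma^{1/2-a}\rho^a\quad\text{can be made arbitrarily large.} \tag{10}$$

Then $a$ is obstructed.

Indeed, since $\rho\le2$, condition (10) makes both $\gamma$ and $\gamma/\rho$ arbitrarily small. Put $\mu_j=2^{-j}\gamma$, $c_j=1/((j+1)(j+2))$, and

$$R=\sum_{j\ge0}c_jU_{\mu_j}.$$

This function is dominated with the required bound by Lemma 3. It vanishes where $u=0$, and $|R|\le\sqrt\gamma$. If $\mu_j\le u<2\mu_j$, then $R\ge c_j\sqrt{\mu_j}$.

Let $\|y\|\le K$ and $\mu_j\le u(y)<2\mu_j$. Move in the direction in which the difference of the two largest functions decreases fastest. We reach a point $y+h$ of zero margin with $\|h\|\le2\mu_j/\rho$. Therefore

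$$\frac{|R(y+h)-R(y)|}{\|h\|^a}\ge2^{-a}c_j2^{j(a-1/2)}\,\gamma^{1/2-a}\rho^a .$$

Since $\inf_jc_j2^{j(a-1/2)}>0$, condition (10) makes this greater than $M$.

If $u(y)=0$, the margin grows linearly in some direction $h$, because the gradients are distinct. Then $R(y+th)/t^a\to\infty$ as $t\to+0$. So (9) holds for a finite set $S$. By compactness it also holds for a long partial sum of the series, and that sum is Lipschitz. The criterion is proved.

Now let $Y$, and hence $Y^*$, fail to be superreflexive. By James's theorem [14], for every $n$ there are $\xi_i\in Y^*$ and $z_j\in Y^{**}$, $1\le i,j\le2^n$, of norm at most 1, with $z_j(\xi_i)=1/2$ for $j\le i$ and $z_j(\xi_i)=0$ for $j>i$.

For a dyadic block of indices $I$, let $\xi_I$ be the average of the $\xi_i$ over $I$. Distinct averages are at distance at least $1/4$. To check this, apply the $z_j$ that separates two disjoint blocks, or the one that bisects the larger of two nested blocks.

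Take the affine functions $\xi_I+\gamma\log_2|I|$, where $\gamma=3K/n$. For $\|y\|\le K$, the full block has a greater value than every singleton. So a maximizing block has two halves, and one of them comes within $\gamma$ of the maximum. Thus $u\le\gamma$ and $\rho=1/4$, and (10) holds for every $a>1/2$ as $n\to\infty$. ∎

**Example.** Let $Y=L^r[0,1]$ or $Y=\ell^r$, with $1<r<2$. This space is $r$-smoothable, so $P$ always has order $r/2$ on a dense set. We show that this order is sharp.

Let $r'=r/(r-1)$, and take disjointly supported unit vectors $b_1,\dots,b_N\in Y^*$. The $2^N$ functionals $N^{-1/r'}\sum\pm b_k$ have norm 1 and mutual distances at least $\rho=2N^{-1/r'}$. For $\|y\|\le K$, their margin is

$$2N^{-1/r'}\min_k|b_k(y)|\le2K/N=\gamma .$$

The quantity in (10) is a constant multiple of $N^{a/r-1/2}$. Hence every $a\in(r/2,1]$ is obstructed, and there is a planar problem with no order above $r/2$ at any point.

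Thus the greatest order $a\le1$ that can be guaranteed at even one point is $\min(r,2)/2$ for $L^r[0,1]$ with $1<r<\infty$. For $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$ it is $1/2$. For a general superreflexive space that is not 2-smoothable, the exact order is not determined here.
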